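# Sharp Decay Rates for Robust Linear Time-Invariant Stabilization of a Cable with Tip Mass without Tip Strain Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback of the tip velocity and angular velocity stabilizes a cable with tip mass exponentially, whatever its length and mass. Mei (arXiv:2011.12732) dispensed with the angular velocity by using observers built on the exact model. We determine what can be achieved without it when the length and the mass both range over intervals, however short. We allow every linear time-invariant controller that reads the tip displacement and the strain on a fixed fraction $\theta<1$ of the cable next to the support, and whose closed-loop responses to tip forces and sensor errors are polynomially bounded in the right half-plane. Let $\rho>0$ be nonincreasing. One such controller can give all these plants bounded closed-loop semigroups with classical solutions of size $O(\rho(t))$ if and only if $\int_1^\infty dt/(t^2\rho(t))<\infty$. Robust exponential stabilization is therefore impossible in this class, and the energy rate $t^{-2}\log^{b}t$ is attainable exactly when $b>2$. For Mei's two sensors and a fixed nominal plant, the largest frequency integral of the worst-case damping is of order $1/\varepsilon+1/d$, where $\varepsilon$ and $d$ are the tolerances in length and mass.

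## 1 Introduction

We ask how fast a single output feedback law can damp the following family of 1-d wave PDEs with dynamic boundary:

$$
\begin{cases}
u_{tt}(x,t)=u_{xx}(x,t)+f(x,t),\quad x\in(0,L),\ t>0,\\
u(0,t)=0,\quad u_x(L,t)+mu_{tt}(L,t)=U(t)+F(t),\\
y(t)=\{u(L,t),\ (u_x(L\xi,t))_{0\le \xi\le\theta}\}.
\end{cases}\tag{1}
$$

Here $u$ is the displacement of a cable of length $L$ with tip mass $m$, $U$ is the control, and $f$ and $F$ are external forces. The output consists of the tip displacement and the strain on a fixed fraction $\theta\in[0,1]$ of the cable. We call $p=(L,m)\in(0,\infty)^2$ the plant. Equivalently, $L$ is the travel time along a cable of fixed length and unit impedance, so an error in $L$ can be read as an error in the wave speed.

Velocity feedback stabilizes (1) strongly but not exponentially [1]. Its eigenvalues $\lambda$ approach the imaginary axis like $|\lambda|^{-2}$, which corresponds to energy decay of order $1/t$. Morgül, Rao and Conrad [2] obtained exponential decay with $U=-\alpha u_t(L,t)-au_{xt}(L,t)$, $\alpha,a>0$; see also [3]. Their law needs no knowledge of $p$, but it uses the angular velocity at the tip, that is, $\theta=1$.

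Mei [4] obtained exponential decay with $\theta=0$ for a known plant. His first controller reads only $u_x(0,t)$. His second also reads the tip displacement and rejects $F$. Observer-based designs have since been developed for ODE–wave cascades [5] and for abstract boundary control systems [6, 7], again with a model of the plant inside the controller. The recent paper [8] stabilizes a loaded cable exponentially from the end without the mass.

Small delays in the loop can destroy the stability of boundary feedback [9, 10], and Bastin, Coron and Hayat [11] exhibit non-collocated laws that are destabilized by small errors in the transport speed. These results do not identify the best decay rate that is robust in $p$. For (1) some robust decay is possible, since the output contains a collocated signal. *The question is whether a better design from the sensors of [4], or from many more sensors, can recover the robust exponential decay of [2].*

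The closest earlier ideas come from network theory and robotics. Bode and Fano [12, 13] bounded the frequency integral of the return loss of a passive network with a reactive load. Colgate and Hogan [14] showed that a system which is stable in contact with all passive environments must itself be passive. Neither result applies directly here. Our controllers may be active or unstable, they observe the interior of the cable, and they face only a small two-parameter family of plants.

*For linear time-invariant controllers that are stabilizing in the sense defined below, we prove the following.*

*1) If $\theta<1$, a decay rate $\rho$ can hold on a nonempty open set of plants only if*

$$\int_1^\infty\frac{dt}{t^2\rho(t)}<\infty. \tag{2}$$

*2) Every nonincreasing rate satisfying (2) is achieved for all plants by one passive controller that uses only the tip velocity.*

*3) If $\theta=0$, the optimal integral of the damping over frequency has the order of the sum of the reciprocal tolerances in $L$ and $m$.*

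To our knowledge, no bound on the robust decay rate over all such controllers was known.

We now fix the setting. A *controller* is a relation between Laplace transforms,

$$M(s)\hat U(s)+N(s)\hat u(L,s)+\int_{[0,\theta]}\hat u_x(L\xi,s)\,K(s,d\xi)=0. \tag{3}$$

The scalar functions $M,N$ and the measure-valued function $K$ are holomorphic on some right half-plane, real for real $s$, and independent of $p$. We assume neither properness nor finite dimension, and we allow $M=0$. Eliminating the observer states puts both controllers of [4] in this form with $\theta=0$, the second one with $M=0$. Set

$$
\begin{gathered}
A=\tfrac12\big(M+msM+N/s\big),\qquad B=\tfrac12\big(M-msM-N/s\big),\\
D(s,\zeta)=A(s)e^{\zeta}+B(s)e^{-\zeta}+\int_{[0,\theta]}\cosh(\zeta\xi)\,K(s,d\xi),\qquad H_p(s)=e^{-Ls}D(s,Ls).
\end{gathered}\tag{4}
$$

If $f=0$ and the two outputs carry errors $n_0,n_1$, the closed loop starting from rest satisfies

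$$\hat u(x,s)=\frac{e^{-Ls}\sinh sx}{s}\cdot\frac{M\hat F-N\hat n_0-\int \hat n_1\,dK}{H_p(s)}. \tag{5}$$

Let $\mathcal P$ be the class of holomorphic functions on $\mathbb C_+=\{\operatorname{Re}s>0\}$ whose norm is at most $C(1+|s|)^k$ for some $C,k$. The controller *stabilizes* $p$ if $H_p\not\equiv0$ and $M/H_p$, $N/H_p$, $K/H_p$ extend to members of $\mathcal P$.

The $H^1(0,L)$ norm of the first factor in (5) lies between $c(1+|s|)^{-1/2}$ and $C$ on $\mathbb C_+$. So the definition says that the cable responds causally and $L^2$-stably to $F,n_0,n_1$, with any finite loss of derivatives permitted.

**Proposition 1.** *Suppose that the controller stabilizes some plant $p_*$, and divide $(M,N,K)$ by $H_{p_*}$.*

*(i) Then $M,N,K\in\mathcal P$, and $H_p\in\mathcal P$ with bounds locally uniform in $p$. A plant $p$ is stabilized if and only if $1/H_p\in\mathcal P$.*

*(ii) For $\omega$ outside a null set, $M,N,K$ have boundary values at $i\omega$ (weak\* limits in the case of $K$). For every stabilized $p$, every $f\in L^2(0,L)$, and $s\in\mathbb C_+$ or $s=i\omega$, the problem*

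$$s^2w-w''=f,\quad w(0)=0,\quad \Lambda w:=M[w'(L)+ms^2w(L)]+Nw(L)+\int w'(L\xi)K(s,d\xi)=0 \tag{6}$$

*has the unique solution*

$$w=w_f-\frac{\Lambda w_f}{D(s,Ls)}\,\frac{\sinh sx}{s},\qquad w_f(x)=-\int_0^x\frac{\sinh s(x-r)}{s}f(r)\,dr. \tag{7}$$

**Proof.** The function $H_p$ is a linear combination of $M,N,K$ with coefficients in $\mathcal P$, locally uniformly in $p$. If $p$ is stabilized, then $1/H_p=H_{p_*}/H_p$ is such a combination of $M/H_p$, $N/H_p$, $K/H_p$. The converse is immediate.

Boundary values exist by Fatou's theorem, applied to $K$ on a countable dense subset of $C[0,\theta]$. Formula (7) is variation of constants, since $\Lambda(s^{-1}\sinh sx)=D(s,Ls)\ne0$. ∎

We keep this normalization in the proofs of the lower bounds, and we always discard the null set. For a stabilized plant define

$$G_p(s)f=sw,\qquad \delta_p(\omega)=\frac1{1+\|G_p(i\omega)\|_{L^2\to L^2}},\qquad \delta_Q(\omega)=\inf_{p\in Q}\delta_p(\omega). \tag{8}$$

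Thus $G_p$ is the closed-loop transfer function from distributed force to cable velocity. We call $\delta_p(\omega)$ the *damping* at frequency $\omega$. By (7), rescaled to the unit interval, it is continuous in $p$ on the set of stabilized plants. In particular $\delta_Q$ is a countable infimum, and so is measurable. Also $G_p(\sigma+i\omega)\to G_p(i\omega)$ strongly as $\sigma\downarrow0$.

Let $\rho:[1,\infty)\to(0,\infty)$ be nonincreasing. The controller *achieves the rate $\rho$ at $p$* if it stabilizes $p$ and there are a bounded $C_0$-semigroup $e^{\mathcal At}$ on a Hilbert space and bounded operators $\mathcal B,\mathcal C$ such that

$$G_p(s)=\mathcal C(s-\mathcal A)^{-1}\mathcal B\ \text{ on }\mathbb C_+,\qquad \|e^{\mathcal At}(1-\mathcal A)^{-1}\|=O(\rho(t)).$$

In the usual closed-loop state spaces, $\mathcal B$ inserts the component $u_t$ and $\mathcal C$ extracts it. The energy of classical solutions is then $O(\rho(t)^2)$. The state space and all constants may depend on $p$.

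Section 2 proves that (2) is necessary, and Section 3 that it is sufficient. Section 4 treats prescribed tolerances. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Limits of stabilization in the absence of the tip strain

Throughout this section $\theta<1$. We first show that damping keeps the zeros of $D(i\omega,\cdot)$ away from the point $iL\omega$.

**Lemma 2.** *Let $I\subset(0,\infty)$ be a compact interval. There is $c>0$, depending only on $I$ and $\theta$, with the following property. If $p=(L,m)$ is stabilized, $L\in I$, $\omega\ge1$ and $D(i\omega,\zeta)=0$, then $|\zeta-iL\omega|\ge c\,\delta_p(\omega)$.*

**Proof.** Put $s=i\omega$, $\lambda=\zeta/L$ and $\eta=|\lambda-s|$. Since $\delta_p\le1$, we may assume that $\eta$ is less than a small constant. Then $|\lambda|\ge\omega/2$ and $|\operatorname{Re}\lambda|\le1$.

Fix a smooth function $\chi$ that vanishes on $[0,\theta]$ together with $\chi'$ and equals $1$ near $1$. Let

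$$w(x)=\frac{\sinh\lambda x}{\lambda}+b\,\chi(x/L)\cosh s(x-L),\qquad b=\Big(\frac1s-\frac1\lambda\Big)\sinh\zeta=O(\eta\omega^{-2}).$$

Then $w(0)=0$, $w(L)=s^{-1}\sinh\zeta$, $w'(L)=\cosh\zeta$, and $w'(L\xi)=\cosh\zeta\xi$ for $\xi\le\theta$. Hence $\Lambda w=D(s,\zeta)=0$, and $w$ solves (6) with

$$f=\frac{s^2-\lambda^2}{\lambda}\sinh\lambda x-b\Big[\frac{\chi''(x/L)}{L^2}\cosh s(x-L)+\frac{2s\chi'(x/L)}{L}\sinh s(x-L)\Big].$$

We have $\|f\|\le C\eta$, while $sw=i\sin\omega x+O(\eta)$ uniformly in $x$. The norm of $\sin\omega x$ in $L^2(0,L)$ is bounded below for $\omega\ge1$ and $L\in I$. Therefore $c\le\|sw\|\le C\eta\|G_p(i\omega)\|$. ∎

The next lemma is a sum rule of Bode–Fano type. The Poisson integral argument is classical [12, 13]. Here the behaviour at infinity that it needs comes from the uncertainty in the mass.

**Lemma 3.** *Suppose that all plants in $Q=I\times[\bar m-d,\bar m+d]$ are stabilized, where $I$ is a nondegenerate compact interval and $0<d<\bar m$. Form $A,B,D$ with the mass $\bar m$. Then $A(i\omega)B(i\omega)\ne0$ almost everywhere. For a continuous probability density $\phi$ on $I$, put*

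$$S(\omega)=\int_I\phi(L)\log\frac{|D(i\omega,iL\omega)|^2}{|A(i\omega)B(i\omega)|}\,dL. \tag{9}$$

*If $S\ge g-e$ on $(0,\infty)$, with $g\ge0$ measurable and $e\ge0$ integrable, then*

$$\int_0^\infty g\,d\omega\le\frac\pi d+\int_0^\infty e\,d\omega .$$

**Proof.** **Step 1: the positive real axis.** Since $\theta<1$, (4) gives $H_{L,\bar m}(\sigma)=A(\sigma)+O(e^{-c\sigma})$ as $\sigma\to+\infty$, uniformly in $L\in I$. Using $1/H_{L,\bar m}\in\mathcal P$ for one value of $L$, we get $|A(\sigma)|\ge c\sigma^{-k}$ for large $\sigma$. Thus $H_{L,\bar m}(\sigma)/A(\sigma)=1+O(e^{-c\sigma})$, uniformly in $L$.

The real number

$$H_{L,m}(\sigma)=H_{L,\bar m}(\sigma)+\tfrac12(m-\bar m)\,\sigma M(\sigma)(1-e^{-2L\sigma})$$

is nonzero whenever $|m-\bar m|\le d$. This forces $|M(\sigma)/A(\sigma)|\le(2+o(1))/(d\sigma)$. Since $B=M-A$, neither $A$ nor $B$ vanishes identically, and

$$\log\frac{|H_{L,\bar m}(\sigma)|^2}{|A(\sigma)B(\sigma)|}\le\frac{2+o(1)}{d\sigma}\qquad\text{uniformly in }L\in I. \tag{10}$$

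**Step 2: the imaginary axis.** If $h\in\mathcal P$ is nonzero and real on the real axis, then

$$\log|h(\sigma)|\le\frac2\pi\int_0^\infty\frac{\sigma}{\sigma^2+\omega^2}\log|h(i\omega)|\,d\omega,$$

and the integral converges absolutely. This is the standard inequality for the bounded function $h/(1+s)^k$, combined with equality for $1+s$. Equality also holds for $h=s$. It holds for $h=H_{L,\bar m}$ because the inequality applies to $1/h$ as well.

Apply the inequality to $sA,sB\in\mathcal P$. It shows that $AB\neq0$ almost everywhere on the axis, and with (10) it gives

$$\int_0^\infty\frac{\sigma^2}{\sigma^2+\omega^2}\log\frac{|H_{L,\bar m}(i\omega)|^2}{|A(i\omega)B(i\omega)|}\,d\omega\le\frac\pi d+o(1).$$

Integrate against $\phi(L)\,dL$. The integrals can be exchanged because $\log|H_{L,\bar m}(i\omega)|\le C\log(2+\omega)$ uniformly in $L$. Since $|H_{L,\bar m}(i\omega)|=|D(i\omega,iL\omega)|$, we obtain

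$$\int_0^\infty\frac{\sigma^2}{\sigma^2+\omega^2}\,g\,d\omega\le\frac\pi d+o(1)+\int_0^\infty e\,d\omega.$$

Let $\sigma\to\infty$ and use monotone convergence. ∎

It remains to bound $S$ from below by the damping. For this we adapt the Jensen function of an almost periodic function [15]. Our function $D$ need not be almost periodic, and we have information only along a finite segment. Averaging over $L$ turns out to leave an error that is integrable in $\omega$.

**Theorem 4.** *Let $\theta<1$. If a controller (3) stabilizes every plant in a compact rectangle $Q\subset(0,\infty)^2$ with nonempty interior, then*

$$\int_0^\infty\delta_Q(\omega)\,d\omega<\infty .$$

**Proof.** **Step 1: reduction to a pointwise estimate.** The closed sets

$$\{p\in Q:\ |H_p(s)|\ge n^{-1}(1+|s|)^{-n}\text{ on }\mathbb C_+\},\qquad n=1,2,\dots,$$

cover $Q$. By Baire's theorem one of them contains a rectangle. Shrinking $Q$ increases $\delta_Q$, so we may assume that one such bound holds on all of $Q=I\times[\bar m-d,\bar m+d]$.

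Form $A,B,D$ with the mass $\bar m$. There is $k$ such that, for large $\omega$ and all $L\in I$,

$$|A(i\omega)|,\ |B(i\omega)|,\ \|K(i\omega)\|\le\omega^k,\qquad |D(i\omega,iL\omega)|\ge\omega^{-k}.$$

Choose the density $\phi$ smooth and supported in the interior of $I$. We claim that

$$S(\omega)\ge c\,\delta_Q(\omega)-C\omega^{-2}\log^3\omega\qquad\text{for large }\omega. \tag{11}$$

On bounded intervals $S\ge-C-2\log^+(1/\omega)$, since $sA,sB\in\mathcal P$. So (11) and Lemma 3 imply the theorem.

Fix a large $\omega$, and write $A,B,D(\zeta)$ for the values at $s=i\omega$. If $|AB|\le\omega^{-2k-1}$, then $S\ge\log\omega$ and (11) holds. We may therefore assume $|A|,|B|\ge\omega^{-3k-1}$.

**Step 2: the averaged logarithm far from the axis.** Put

$$W(\zeta)=\log|D(\zeta)|,\qquad J(r)=\int_I\phi(L)W(r+iL\omega)\,dL,\qquad X=1+\frac{4k+4}{1-\theta}\log\omega.$$

Since $|\cosh\zeta\xi|\le e^{\theta|\operatorname{Re}\zeta|}$ for $0\le\xi\le\theta$, we have

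$$\Big|\frac{D(\zeta)}{Ae^{\zeta}}-1\Big|\le2\omega^{-3}\ \ (\operatorname{Re}\zeta\ge X-1),\qquad \Big|\frac{D(\zeta)}{Be^{-\zeta}}-1\Big|\le2\omega^{-3}\ \ (\operatorname{Re}\zeta\le 1-X).$$

With Cauchy's estimate for the derivatives, this gives, up to errors $O(\omega^{-3})$,

$$J(X)=\log|A|+X,\qquad J(-X)=\log|B|+X,\qquad J'(\pm X)=\pm1. \tag{12}$$

**Step 3: $J$ is nearly convex.** Let $\zeta_j$ be the zeros of $D$, counted with multiplicity. The Laplacian of $W$ is $2\pi$ times their counting measure. Testing this against functions of the form $\psi(\operatorname{Re}\zeta)\phi(\operatorname{Im}\zeta/\omega)/\omega$ gives, in the sense of distributions,

$$J''=\nu-h,\qquad h(r)=\omega^{-2}\int_I\phi''(L)W(r+iL\omega)\,dL. \tag{13}$$

Here $\nu$ is the positive measure that puts the mass $2\pi\omega^{-1}\phi(\operatorname{Im}\zeta_j/\omega)$ at $\operatorname{Re}\zeta_j$ for each $j$. By Lemma 2 with $L=\operatorname{Im}\zeta_j/\omega$, this measure is carried by $\{|r|\ge c\,\delta_Q(\omega)\}$.

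To estimate $h$, cover the rectangle $[-X,X]+i\omega I$ by $O(\omega/X)$ discs of radius $2X$ centred on $i\omega I$. On each disc $W\le C\log\omega$. By subharmonicity, the mean of $W$ over the disc is at least its value at the centre, hence at least $-k\log\omega$. The integral of $|W|$ over each disc is therefore $O(X^2\log\omega)$.

Summing over the discs and using $d(\operatorname{Im}\zeta)=\omega\,dL$, we find

$$\int_{-X}^X|h(r)|\,dr\le C\omega^{-2}X\log\omega. \tag{14}$$

**Step 4: two moments of $J''$.** By (12)–(14), $\nu([-X,X])=2+o(1)\ge1$. The function $J$ is smooth near $0$ and $\pm X$, because $D$ has no zeros on the corresponding segments. Integration by parts and (12) yield

$$
\begin{aligned}
\int_{-X}^X|r|\,J''(dr)&=X[J'(X)-J'(-X)]-J(X)-J(-X)+2J(0)\\
&=2J(0)-\log|AB|+O(X\omega^{-3})=S(\omega)+O(X\omega^{-3}).
\end{aligned}
$$

By Step 3, the left side is at least $c\,\delta_Q(\omega)-C\omega^{-2}X^2\log\omega$. This proves (11). ∎

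**Theorem 5.** *Let $\theta<1$, and let $\rho$ be positive and nonincreasing with $\int_1^\infty dt/(t^2\rho(t))=\infty$. For every controller (3), the plants at which it achieves the rate $\rho$ form a meagre subset of $(0,\infty)^2$. In particular, this set has empty interior.*

**Proof.** We pass from decay to a resolvent bound in the standard way; compare [16]. Suppose the rate is achieved at $p$. Let $s=\sigma+i\omega$ with $0<\sigma\le1\le\omega$, and let $Z=(s-\mathcal A)^{-1}Y$. Then

$$Z=e^{-st}e^{\mathcal At}Z+\int_0^te^{-sr}e^{\mathcal Ar}Y\,dr,\qquad (1-\mathcal A)Z=(1-s)Z+Y.$$

For $t\ge1$ it follows that $\|Z\|\le C\rho(t)(2\omega\|Z\|+\|Y\|)+Ct\|Y\|$. Hence $\|G_p(s)\|\le Ct$ when $\omega\rho(t)$ is small enough.

Let $\sigma\downarrow0$. For some integer $n$, the plant $p$ then satisfies

$$
\begin{gathered}
|H_p(s)|\ge n^{-1}(1+|s|)^{-n}\quad\text{on }\mathbb C_+,\\
\delta_p(\omega)\ge\frac1{nt}\quad\text{whenever }t\ge1\text{ and }1\le\omega\le\frac1{n\rho(t)}.
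\end{gathered}\tag{15}
$$

The set $E_n$ of plants satisfying (15) is closed. If it contained a rectangle $Q$, then

$$\int_0^\infty\delta_Q\,d\omega\ \ge\ \int_1^\infty\Big|\Big\{\omega:\delta_Q(\omega)\ge\frac1{nt}\Big\}\Big|\frac{dt}{nt^2}\ \ge\ \int_1^\infty\Big(\frac1{n\rho(t)}-1\Big)\frac{dt}{nt^2}=\infty,$$

contrary to Theorem 4. So every $E_n$ is nowhere dense. ∎

**Remark 6.** Take $\rho(t)=1/t$. Theorem 5 shows that neither the controllers of [4] nor any other stabilizing controller (3) with $\theta<1$ gives exponential stability on an open set of plants.

Exponential decay also fails for the cable alone, regardless of the controller's state space. Suppose that $p$ is stabilized and that the cable velocity caused by an initial velocity $f$ is bounded in $L^2$ by $Ce^{-ct}\|f\|$. Then $G_p$ is bounded and (15) holds for some $n$. Such plants again form a meagre set.

**Remark 7.** The assumption $\theta<1$ is sharp. For the law of [2], $D(s,\zeta)=(1+as)\cosh\zeta+(\alpha+ms)\sinh\zeta$, so on $\mathbb C_+$

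$$2|H_p(s)|\ge|1+\alpha+(a+m)s|-|1-\alpha+(a-m)s|\ge c(1+|s|).$$

By (7), $\inf_\omega\delta_Q(\omega)>0$ for every compact $Q$. Thus one strain sensor at the tip achieves what the tip displacement and the strain on any fraction $\theta<1$ of the cable cannot.

## 3 Stabilization at every admissible rate

Given positive numbers $m_k$ with $\sum_{k\ge0}m_k<\infty$, consider the controller

$$U(t)=-u_t(L,t)-\sum_{k\ge0}m_k\dot z_k(t),\qquad \dot z_k(t)=2^k\,[u_t(L,t)-z_k(t)]. \tag{16}$$

It describes a damper together with small masses $m_k$ joined to the tip by dashpots. Superpositions of relaxation processes were used to produce a range of decay rates, for wave equations without tip mass, in [17, 18].

We use the following theorem of Rozendaal, Seifert and Stahn [18]. Let $\mathcal A$ generate a bounded $C_0$-semigroup on a Hilbert space and have no imaginary spectrum. Suppose that $\|(i\omega-\mathcal A)^{-1}\|\le\mu(|\omega|)$, where $\mu>0$ is continuous and nondecreasing, and that for some $\alpha,c>0$ one has $\mu(\lambda\omega)\ge c\lambda^\alpha\mu(\omega)$ for all $\lambda\ge1$ and large $\omega$. Then $\|e^{\mathcal At}\mathcal A^{-1}\|=O(1/\mu^{-1}(t))$.

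**Theorem 8.** *Let $\rho$ be positive and nonincreasing, and assume (2). There is a summable sequence $(m_k)$, depending only on $\rho$, such that (16) achieves the rate $\rho$ at every plant $p\in(0,\infty)^2$.*

**Proof.** **Step 1: choice of the masses.** For $t\ge1$ put

$$n(t)=\sqrt t+2\int_1^\infty\frac{dr}{r^3\rho(tr)}=\sqrt t+2t^2\int_t^\infty\frac{dr}{r^3\rho(r)}.$$

The first expression shows that $n$ is strictly increasing and unbounded, with $n\ge1/\rho$. The second shows that $n$ is continuous and that $n(t)/t^2$ decreases. By (2) and Fubini's theorem, $\int_1^\infty n(t)t^{-2}dt<\infty$.

Let $\mu=n^{-1}$, extended by $1$ on $[0,n(1)]$. Then $\mu(\lambda\omega)\ge\sqrt\lambda\,\mu(\omega)$ for $\lambda\ge1$ and $\omega\ge n(1)$. Moreover $\int_0^\infty d\omega/\mu(\omega)=\int_1^\infty n(t)t^{-2}dt$. Define

$$m_k=2^k/\mu(2^k).$$

This sequence is summable, because $m_k\le2\int_{2^{k-1}}^{2^k}d\omega/\mu(\omega)$.

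**Step 2: every plant is stabilized.** Controller (16) has $M=1$, $K=0$, and

$$V(s):=ms+\frac{N(s)}s=ms+1+\sum_k m_k\frac{2^ks}{s+2^k}.$$

On $\mathbb C_+$ we have $\operatorname{Re}V\ge1$ and $|V|\le C(1+|s|)$. Therefore

$$2|H_p|\ge|1+V|-|1-V|=\frac{4\operatorname{Re}V}{|1+V|+|1-V|}\ge\frac c{1+|s|}.$$

**Step 3: the semigroup.** Let $\mathbf W$ be the space of sequences $\mathbf z=(v,z_0,z_1,\dots)$ with $\|\mathbf z\|^2=m|v|^2+\sum m_k|z_k|^2<\infty$. Consider the form

$$q(\mathbf z)=|v|^2+\sum_k2^km_k|z_k-v|^2.$$

It is closed by Fatou's lemma. Since $\sum m_k<\infty$, it is coercive, and the sequences with $z_k=v$ for large $k$ form a dense subset of $\mathbf W$ in its domain. Let $\mathbf T$ be the associated positive, boundedly invertible, self-adjoint operator. Let $\mathbf e=(1/m,0,0,\dots)$, so that $\langle\mathbf z,\mathbf e\rangle=v$.

Write $H^1_E=\{w\in H^1(0,L):w(0)=0\}$, with norm $\|w'\|$. On $H_E^1\times L^2(0,L)\times\mathbf W$ define

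$$\mathcal A(w,g,\mathbf z)=(g,\ w'',\ -\mathbf T\mathbf z-w'(L)\mathbf e)$$

for $w\in H^2\cap H_E^1$, $g\in H_E^1$ and $\mathbf z\in D(\mathbf T)$ with $g(L)=v$. For $Z=(w,g,\mathbf z)$, integration by parts gives $\operatorname{Re}\langle\mathcal AZ,Z\rangle=-q(\mathbf z)$.

The equation $\mathcal AZ=(\tilde w,\tilde g,\tilde{\mathbf z})$ means $g=\tilde w$, $w''=\tilde g$ and $\mathbf z=-\mathbf T^{-1}(\tilde{\mathbf z}+w'(L)\mathbf e)$. The condition $v=\tilde w(L)$ determines $w'(L)$, because $\langle\mathbf T^{-1}\mathbf e,\mathbf e\rangle>0$. So $\mathcal A$ has a bounded inverse, and it generates a contraction semigroup by the Lumer–Phillips theorem.

Now let $(s-\mathcal A)Z=Y=(\tilde w,\tilde g,\tilde{\mathbf z})$. Pair the last component with the coordinate vector of $z_k$ and with $\mathbf 1=(1,1,\dots)$. This gives

$$sz_k+2^k(z_k-v)=\tilde z_k,\qquad s\langle\mathbf z,\mathbf 1\rangle+v+w'(L)=\langle\tilde{\mathbf z},\mathbf 1\rangle. \tag{17}$$

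For $Y=(0,f,0)$ we obtain $g=sw$ and $w'(L)+sV(s)w(L)=0$, so $w$ solves (6). Hence $\mathcal A$ realizes $G_p$.

**Step 4: the resolvent estimate.** Take $s=i\omega$. Dissipativity gives $|v|^2\le q(\mathbf z)\le\|Z\|\|Y\|$. If $2^k\le|\omega|<2^{k+1}$ with $k\geq0$, write the first equation of (17) as $i\omega v=\tilde z_k-(i\omega+2^k)(z_k-v)$. Then

$$|\omega v|^2\le\frac2{m_k}\|Y\|^2+\frac{10\cdot2^k}{m_k}\,q(\mathbf z).$$

Consequently, for all real $\omega$,

$$(1+\omega^2)|v|^2\le C\mu(|\omega|)\big(\|Y\|^2+\|Z\|\|Y\|\big). \tag{18}$$

The first equation of (17) also gives $(1+|\omega|)|z_j|\le(1+|\omega|)|v|+2|\tilde z_j|$ for every $j$. Together with the second equation, this yields

$$\|\mathbf z\|+|w'(L)|\le C\big[(1+|\omega|)|v|+\|Y\|\big].$$

The functions $h_\pm=g\pm w'$ satisfy $i\omega h_\pm\mp h_\pm'=\tilde g\pm\tilde w'$ and $h_\pm(L)=v\pm w'(L)$. So their $L^2$ norms obey the same bound. By (18),

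$$\|Z\|^2\le C\mu(|\omega|)\big(\|Y\|^2+\|Z\|\|Y\|\big),\qquad\text{and hence}\qquad\|Z\|\le C\mu(|\omega|)\|Y\|.$$

An imaginary point of the spectrum would lie on its boundary and so would be an approximate eigenvalue. The last estimate excludes this. Thus $\|(i\omega-\mathcal A)^{-1}\|\le C\mu(|\omega|)$, with $C\ge1$.

The theorem from [18] gives $\|e^{\mathcal At}\mathcal A^{-1}\|=O(1/n(t/C))$. This is $O(\rho(t))$, since $n(t/C)\ge n(t)/C^2\ge1/(C^2\rho(t))$ for $t\ge C$. ∎

**Remark 9.** For $\theta<1$, Theorems 5 and 8 show that (2) is necessary and sufficient on every nonempty open set of plants. The admissible rates are the same for a tiny rectangle as for the whole quadrant. Active control and strain sensors away from the tip add no further rates.

If $\rho(t)=t^{-1}\log^{b/2}t$ for large $t$, then (2) holds exactly when $b>2$, and in that case $m_k\asymp(k+1)^{-b/2}$. The energy is then $O(t^{-2}\log^bt)$, compared with $1/t$ under velocity feedback. This applies to all initial data in $(H^2\cap H_E^1)\times H_E^1$ with $z_k(0)=u_t(L,0)$, since $\mathbf 1\in D(\mathbf T)$.

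## 4 Stabilization in presence of prescribed tolerances

The bound in Theorem 4 depends on the controller. For the two sensors of [4] we can replace it by a bound that depends only on the tolerances. That bound also constrains finite frequency bands.

**Theorem 10.** *Let $\theta=0$ and $Q=[1-\varepsilon,1+\varepsilon]\times[\bar m-d,\bar m+d]$, where $0<\varepsilon\le1/2$ and $0<d\le\bar m/2$.*

*(i) There is an absolute constant $C$ such that every controller (3) that stabilizes all plants in $Q$ satisfies*

$$\int_0^\infty\delta_Q(\omega)\,d\omega\le C\Big(\frac1\varepsilon+\frac1d\Big).$$

*(ii) There is $c>0$, depending only on $\bar m$, such that some controller (3) stabilizes all plants in $Q$ and has $\delta_Q(\omega)\ge c$ for $0<\omega\le\frac13\big(\frac1\varepsilon+\frac1d\big)$.*

**Proof.** **Step 1: the upper bound.** Form $A,B,D$ with the mass $\bar m$. Now $K$ is a scalar, so for almost every $\omega$

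$$D(i\omega,\zeta)=Ae^\zeta(1-a_1e^{-\zeta})(1-a_2e^{-\zeta}),\qquad a_1a_2=B/A\ne0.$$

Put $g(\omega)=\big|\log|a_1|\big|+\big|\log|a_2|\big|$. Let $b_j=a_j$ if $|a_j|\le1$, and $b_j=1/\overline{a_j}$ otherwise. Then

$$\log\frac{|D(i\omega,iL\omega)|^2}{|AB|}=g(\omega)+2\sum_{j=1}^2\log|1-b_je^{-iL\omega}|.$$

Take for $\phi$ the triangular density on $I=[1-\varepsilon,1+\varepsilon]$. Its Fourier transform satisfies

$$|\hat\phi(t)|=\frac{\sin^2(\varepsilon t/2)}{(\varepsilon t/2)^2},\qquad\int_0^\infty|\hat\phi(t)|\,dt=\frac\pi\varepsilon.$$

For $|b|\le1$, the series $\log|1-be^{-it}|=-\operatorname{Re}\sum_{k\ge1}b^ke^{-ikt}/k$ converges locally in $L^2$. Hence $S(\omega)\ge g(\omega)-4\sum_{k\ge1}|\hat\phi(k\omega)|/k$, and Lemma 3 gives

$$\int_0^\infty g(\omega)\,d\omega\le\frac\pi d+\frac{2\pi^3}{3\varepsilon}. \tag{19}$$

If $\omega\ge\pi/\varepsilon$, the interval $\omega I$ has length at least $2\pi$. So $\log|a_1|+iL\omega$ is a zero of $D(i\omega,\cdot)$ for some $L\in I$. Lemma 2 for the interval $[1/2,3/2]$ then gives $\delta_Q(\omega)\le Cg(\omega)$. For $\omega<\pi/\varepsilon$ use $\delta_Q\le1$. This proves (i).

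**Step 2: a band of width $1/d$.** From now on $A$ and $B$ are formed with the actual mass $m$. Since $w_f'(0)=0$, we have $\Lambda w_f=(A+B)w_f'(L)+(A-B)sw_f(L)$. So (7) gives

$$\|G_p(i\omega)\|\le C\Big(1+\frac{|A(i\omega)|+|B(i\omega)|}{|H_p(i\omega)|}\Big). \tag{20}$$

Consider the law

$$U(t)=(\bar m-d)\,u_{tt}(L,t)-u_t(L,t). \tag{21}$$

Put $m'=m-\bar m+d\in[0,2d]$. Then $A=1+m's/2$ and $B=-m's/2$. On $\mathbb C_+$ we have $|A|^2-|B|^2\ge1$, and so $|H_p|\ge|A|-|B|\ge(1+2d|s|)^{-1}$. Thus all plants in $Q$ are stabilized. By (20), $\delta_Q(\omega)\ge c$ for $\omega\le1/d$.

**Step 3: a band of width $\Omega=1/(2\varepsilon)$.** Fix a smooth, real, even function $\gamma_0$ supported in $[-1,1]$, with $\gamma_0(0)=1$ and nonnegative Fourier transform. A normalized autocorrelation of a bump function will do. Then $\psi=\hat\gamma_0/(2\pi)$ is an even, analytic, rapidly decreasing probability density. Put

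$$\gamma(r)=\gamma_0(r)\frac{\sin\Omega r}{\pi r},\qquad\Phi(s)=\int_{-1}^1\gamma(r)e^{-sr}dr,\qquad\text{so that}\quad\Phi(i\omega)=\int_{\omega-\Omega}^{\omega+\Omega}\psi.$$

Since $\Omega\ge1$, we have, with constants independent of $\varepsilon$,

$$0\le\Phi(i\omega)\le1,\qquad\Phi(i\omega)\ge c\ \ (|\omega|\le\Omega),\qquad\Phi(i\omega)\le C\omega^{-2}\ \ (|\omega|\ge2\Omega).$$

For $0<\kappa\le\bar m/8$ consider the causal law

$$U(t)=-u_t(L,t)-\kappa\frac d{dt}\int_{-1}^1\gamma(r)\,u_x(0,t-1-r)\,dr. \tag{22}$$

Here $A=1+ms/2$, $B=-ms/2$ and $K=\kappa se^{-s}\Phi(s)\in\mathcal P$. With $\beta=2\kappa/m\le1/2$, we have $H_p=A(1-R)$, where

$$R(s)=\frac{ms}{ms+2}\,e^{-2Ls}\big[1-\beta\Phi(s)e^{(L-1)s}\big].$$

The function $R$ is bounded and holomorphic on $\mathbb C_+$, and continuous up to the axis.

Let $s=i\omega$. The first factor of $R$ has squared modulus $1-4/(4+m^2\omega^2)$. If $|\omega|\le2\Omega$, then $\cos((L-1)\omega)\ge\cos1>1/2$, so the bracket has squared modulus at most

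$$1-\beta\Phi+\beta^2\Phi^2\le1-\beta\Phi/2.$$

If $|\omega|\ge2\Omega$, the bracket has modulus at most $1+C\beta\omega^{-2}$. Hence we can fix a small $\kappa$, depending only on $\bar m$, such that for all $p\in Q$

$$|R(i\omega)|\le1-\frac c{1+\omega^2}\ \ (\omega\in\mathbb R),\qquad|R(i\omega)|\le1-c\ \ (|\omega|\le\Omega).$$

The bounded subharmonic function $|R(s)|+c\operatorname{Re}(1+s)^{-1}$ is at most $1$ on the axis, and so on $\mathbb C_+$. Therefore $|H_p(s)|\ge c|1+s|^{-2}$, and all plants in $Q$ are stabilized. Since $|B|\le|A|$, (20) gives $\delta_Q(\omega)\ge c$ for $\omega\le\Omega$.

Finally, $\max\{1/d,\,1/(2\varepsilon)\}\ge\frac13(1/\varepsilon+1/d)$. So one of the laws (21) and (22) proves (ii). ∎

**Remark 11.** The coefficient $\pi$ of $1/d$ in (19) cannot be lowered. For the law (21), $g(\omega)=\frac12\log\big(1+4/(d\omega)^2\big)$, and its integral equals $\pi/d$.

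**Remark 12.** Both parameters must be uncertain in Theorem 4. If $m$ is known, (21) with $d=0$ gives $H_p\equiv1$ and $B=0$ for every $L$. If $L=1$ is known, take $U(t)=-u_t(1,t)-\kappa u_{xt}(0,t-1)$. This corresponds to $\Phi\equiv1$ and gives $|R|\le|1-2\kappa/m|<1$ for every $m>\kappa$. In both cases (20) shows that the damping is bounded below at all frequencies.

## 5 Concluding remarks

For a known cable, [4] shows that the angular velocity sensor of [2] can be replaced by an observer. Once both the length and the mass are uncertain, no stabilizing controller of the form (3) with $\theta<1$ retains exponential decay. The rates that remain are exactly those satisfying (2), and a passive device attains each of them. For the sensors of [4], the accuracy of the model determines the order of the bandwidth over which the cable can be damped uniformly.

Our lower bounds concern a cable without internal damping, and they do not cover adaptive, nonlinear or time-varying controllers. The controllers constructed here are not designed to cancel the disturbance $F$. We do not know whether the meagre set in Theorem 5 must also have Lebesgue measure zero.
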